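# The Decrease Certified by the Norm of an Inexact Proximal Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Method iR2N of Allaire, Le Digabel and Orban interrupts an inner descent method once its iterate has a fraction $\kappa$ of the norm of the exact step. We ask what fraction of the exact decrease has been achieved at that moment, and answer for proximal methods on convex models. For the proximal-point method, we find the sharp relation between the position and the value of the $N$-th iterate. The guaranteed fraction equals $\kappa$ if and only if $\kappa\le0.7968\ldots$. Beyond that threshold, the worst runs follow logarithmic spirals, and the fraction at $\kappa=1$ is $0.9438\ldots$. For the adaptive method R2 with acceptance threshold $\eta\le2/3$, the fraction is exactly $\eta\kappa$. For the proximal-gradient method, we find the exact fraction at step size $1/L$ for every $\kappa\le1$, and show that for $\kappa\le0.618$ the largest step size that guarantees $\kappa$ is $(1-\kappa)/L$. With such inner methods, the bound on the successful iterations of iR2N depends on $\kappa^{-1}$ instead of $\kappa^{-2}$.

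## 1 Introduction

We study subproblems of the form
$$
\underset{s\in\mathbb R^n}{\text{minimize}}\quad m(s):=\varphi(s)+\psi(s),\tag{1}
$$
where $\varphi$ is convex and differentiable, and $\psi$ is convex, lower semi-continuous (lsc) and finite at $0$. A descent method is started from $s_0=0$. In iR2N [1, Assumption 6], such a method may be interrupted as soon as
$$
\|s_N\|\ge\kappa\|z\|,\tag{2}
$$
where $z$ is a minimizer of least norm and $\kappa\in(0,1]$.

The analysis in [1] uses only (2) and $m(s_N)\le m(0)$. Those two conditions do not guarantee any fraction of the available decrease. Let $m(s)=\frac12\|s\|^2+M|s^{(1)}-1|$ on $\mathbb R^2$ with $M>1$. The minimizer $z=(1,0)$ decreases $m$ by $M-\frac12$. The longer vector $(1/M,1)$ decreases it by less than $\frac12$.

The iterates of an actual method are not arbitrary descent points, however. We therefore ask: *when a proximal method satisfies (2), how small can the ratio*
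$$
\frac{m(0)-m(s_N)}{m(0)-m(z)}\tag{3}
$$
*be?* The table summarizes our answers. Each entry is the exact worst case over all dimensions, models and numbers of iterations, and $L$ is a Lipschitz constant of $\nabla\varphi$.

| Method | Worst value of (3) | Range |
|---|---|---|
| Proximal point, any step sizes | $\Phi(\kappa)$ of (10), equal to $\kappa$ iff $\kappa\le0.7968\ldots$ | $\kappa\le1$ |
| R2 with acceptance threshold $\eta$ | $\eta\kappa$ | $\eta\le2/3$ or $\kappa\le0.7968\ldots$ |
| Proximal gradient, step sizes $\le(1-\kappa)/L$ | $\kappa$ | $\kappa\le0.618\ldots$ |
| Proximal gradient, constant step size $\le1/L$ | $\lambda(1+\lambda)$, where $\lambda^2(1+\lambda)=\kappa^2(1-\lambda)$ | $\kappa\le1$ |

Our bounds hold for every point $z$ that satisfies (2), not only for minimizers. At $\kappa=1$, they say that each iterate approximately solves the trust-region problem whose radius is its own norm. In particular, every proximal-point iterate achieves more than $94.3\%$ of the best decrease in that ball.

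### Related Research

Yuan [13] shows that truncated conjugate gradients achieve half of the optimal decrease in a strictly convex quadratic trust-region problem. Wu et al. [12] compare the gradient path with the regularization path in norm and angle. Paik et al. [9] develop the inequality $m(s_N)-m(z)\le(\|z\|^2-\|s_N-z\|^2)/(2T)$ for proximal-gradient step sizes at most $1/L$ with sum $T$. Applying it at both $z$ and $0$ bounds (3) below by $\kappa/2$.

The closest work is the recent preprint [3]. It proves that every projected-gradient iterate achieves at least $83.9\%$ of the best decrease within its own radius, and that the constant is sharp. That constant is the value at $\kappa=1$ in Theorem 5, and we claim no novelty for it. Rescaling it gives $0.839\kappa$, whereas Theorem 5 gives the exact value, which is asymptotic to $\kappa$ as $\kappa\to0$. Corollary 1 shows that shorter steps raise the constant toward $0.9438\ldots$ and no further. We know of no earlier version of Theorems 1–4, or of Theorem 5 for $\kappa<1$.

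Several tools are borrowed. Lemma 2(b) is the estimate behind the composition rule for averaged operators of Ogura and Yamada [8]. Recording each step by a norm ratio and an angle is the viewpoint of scaled relative graphs [10]. Logarithmic spirals are also extremal in the length problem for descent curves of Manselli and Pucci [6]. Lemma 3 combines interpolation inequalities as in performance estimation [5, 11], with a change of variables modeled on Picone's identity.

### Notation

The norm is Euclidean and $s^{(1)}$ is the first component of $s$. Index $j$ counts inner iterations, and $k$ counts iterations of iR2N. We identify $\mathbb R^2$ with $\mathbb C$ when convenient. Throughout, $0<\kappa\le1$.

## 2 Background

### 2.1 The Proximal-Gradient Method

A *run* consists of a model (1), step sizes $t_0,\dots,t_{N-1}>0$ with $N\ge1$, and the iterates
$$
s_0=0,\qquad s_{j+1}=\operatorname{prox}_{t_j\psi}\big(s_j-t_j\nabla\varphi(s_j)\big).
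$$
For a reference point $z\in\operatorname{dom}m$, we write
$$
w_j:=s_j-z,\qquad d_j:=s_j-s_{j+1},\qquad e_j:=m(s_j)-m(z).
$$
The predicted decrease is $\xi_j:=\psi(s_j)-\psi(s_{j+1})+\nabla\varphi(s_j)^Td_j$. Because $d_j/t_j-\nabla\varphi(s_j)\in\partial\psi(s_{j+1})$, the subgradient inequalities for $\psi$ at $s_{j+1}$ and for $\varphi$ at $s_j$ give
$$
\xi_j\ge\|d_j\|^2/t_j,\qquad e_j\le\xi_j+d_j^Tw_{j+1}/t_j.\tag{4}
$$

We distinguish four classes of runs.

- $\mathcal P$: proximal-point runs, i.e., $\varphi=0$.
- $\mathcal R_\eta$, $0<\eta\le1$: runs with $m(s_j)-m(s_{j+1})\ge\eta\xi_j$ for all $j$. The accepted steps of R2 [2] form such a run. R2 is the exact version of the subproblem solver of iR2N.
- $\mathcal G_\theta$, $0<\theta<2$: runs in which $\nabla\varphi$ is $L$-Lipschitz for some $L>0$ with $t_jL\le\theta$ for all $j$.
- $\mathcal C$: runs in $\mathcal G_1$ with a constant step size.

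Clearly $\mathcal P\subseteq\mathcal R_1$ and $\mathcal P\subseteq\mathcal G_\theta$. The descent lemma and (4) give $\mathcal G_\theta\subseteq\mathcal R_{1-\theta/2}$. In all classes, $m(s_j)$ is nonincreasing.

### 2.2 Decrease Profiles

The *profile* $\Psi(\mathcal X,\kappa)$ of a class $\mathcal X$ is the infimum of (3) over all runs in $\mathcal X$ and all $z$ that satisfy (2) and $m(z)<m(0)$. Replacing $z$ by $\kappa z$ and using convexity shows that
$$
\Psi(\mathcal X,\kappa)\ge\kappa\,\Psi(\mathcal X,1).\tag{5}
$$

Several upper bounds come from one step with $t_0=1$ on the planar model
$$
\varphi(s)=-r^Ts+\tfrac12\ell\,(s^{(1)})^2,\qquad \psi=\text{indicator of }\{s\mid\|s\|\le\|r\|/\kappa\},\tag{6}
$$
where $r=(r_1,r_2)\ne0$ and $\ell\ge0$. In that case,
$$
s_1=r,\qquad \xi_0=\|r\|^2,\qquad m(0)-m(s_1)=\|r\|^2-\tfrac12\ell r_1^2 .
$$
Every point of the ball satisfies (2), and a minimizer of $m$ gives the smallest ratio. The minimizer is also the reference point in our other example, that of Theorem 1. Thus, requiring $z$ to be a minimizer improves none of the values in the table.

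## 3 Arbitrary Step Sizes

### 3.1 Geometry of a Run

Our first result confines each iterate to a ball determined by the predicted decrease.

**Lemma 1.** *Suppose $e_j>\xi_j$, and let $\rho_j:=1-\xi_j/e_j$. Then $0<\rho_j<1$ and*
$$
(w_j-w_{j+1})^T(w_{j+1}-\rho_jw_j)\ge0.\tag{7}
$$

*Proof.* If $d_j=0$, then $\xi_j=0$ and (4) gives $e_j\le0$, a contradiction. Hence $\xi_j>0$ and $0<\rho_j<1$. By (4),
$$
\rho_j\|d_j\|^2\le t_j\rho_j\xi_j=t_j(1-\rho_j)(e_j-\xi_j)\le(1-\rho_j)\,d_j^Tw_{j+1},
$$
which is (7). ∎

For $u,v\ge0$, define
$$
G_N(u,v):=2N\arctan\sqrt{\tanh\frac{u}{2N}\,\tanh\frac{v}{2N}} .
$$
This function is nondecreasing in $u$ and $v$. It is concave, being a composition of nondecreasing concave functions. Moreover, $G_N(u,v)\le\sqrt{uv}$, and $G_N(u,v)\to\sqrt{uv}$ as $N\to\infty$.

The next result composes $N$ conditions of the form (7).

**Lemma 2.** *Let $w_0\ne0$, $w_1,\dots,w_N$ and $\rho_j\in(0,1)$ satisfy (7) for $j<N$. Then $w_N\neq0$. Let $\alpha$ be the angle between $w_0$ and $w_N$, and set*
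$$
\rho:=\prod_j\rho_j,\qquad u:=\log\frac{\|w_0\|}{\|w_N\|},\qquad v:=-\log\rho-u,\qquad C:=\sum_j\frac{1-\rho_j}{1+\rho_j}.
$$

*(a) We have $u,v\ge0$ and $\alpha\le G_N(u,v)$.*

*(b) We have $\|w_0-w_N\|^2\le C(\|w_0\|^2-\|w_N\|^2)$.*

*(c) If $C\le1-\rho$, then $\|w_0-w_N\|\le(1-\rho)\|w_0\|$.*

*Proof.* Condition (7) reads $(1+\rho_j)w_j^Tw_{j+1}\ge\|w_{j+1}\|^2+\rho_j\|w_j\|^2$, so no $w_j$ vanishes. Define $u_j,v_j,\alpha_j$ for step $j$ in the same way as $u,v,\alpha$. Division by $2\sqrt{\rho_j}\|w_j\|\|w_{j+1}\|$ shows that (7) is equivalent to
$$
\cosh\frac{u_j+v_j}2\,\cos\alpha_j\ge\cosh\frac{u_j-v_j}2.\tag{8}
$$
Since $u_j+v_j>0$, this forces $u_j,v_j\ge0$. By the identity $\tan^2(\alpha_j/2)=(1-\cos\alpha_j)/(1+\cos\alpha_j)$, (8) is then equivalent to
$$
\tan^2\frac{\alpha_j}2\le\tanh\frac{u_j}2\tanh\frac{v_j}2,
$$
that is, to $\alpha_j\le G_1(u_j,v_j)$. The triangle inequality for angles and Jensen's inequality give $\alpha\le\sum_jG_1(u_j,v_j)\le G_N(u,v)$, which is (a).

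With $d_j=w_j-w_{j+1}$, (7) also reads $\|d_j\|^2\le(1-\rho_j)d_j^Tw_j$. Hence
$$
\|w_j\|^2-\|w_{j+1}\|^2=2d_j^Tw_j-\|d_j\|^2\ge\frac{1+\rho_j}{1-\rho_j}\|d_j\|^2.
$$
Summation and the Cauchy–Schwarz inequality give (b).

For (c), scale so that $\|w_0\|=1$, and let $y_j:=\rho_0\cdots\rho_{j-1}\,w_j/\|w_j\|^2$. Passing from $w_j$ to $y_j$ preserves angles and exchanges $u_j$ with $v_j$. As (8) is symmetric in those two quantities, the $y_j$ satisfy (7) with the same $\rho_j$. Thus (b) gives
$$
\|y_0-y_N\|^2\le(1-\rho)(\|y_0\|^2-\|y_N\|^2).
$$
Multiplication by $\|w_N\|^2/\rho$ yields $\|w_N\|^2-2w_0^Tw_N+2\rho-\rho^2\le0$, which is (c). ∎

### 3.2 The Proximal-Point Method

We can now relate the position of $s_N$ to its value. Below, $u$ measures the reduction of the distance to $z$, and $v$ that of the slope $e_j/\|w_j\|$. The iterates can turn around $z$ only by reducing both.

**Theorem 1.** *Consider a run in $\mathcal P$ and a point $z$ with $m(z)<m(s_N)$. Let $\alpha$ be the angle between $z$ and $z-s_N$, and let*
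$$
u:=\log\frac{\|z\|}{\|z-s_N\|},\qquad v:=\log\frac{m(0)-m(z)}{m(s_N)-m(z)}-u.
$$
*Then $u,v\ge0$ and*
$$
\alpha\le G_N(u,v)\le\sqrt{uv}.\tag{9}
$$
*Conversely, let $N\ge1$ and $u,v>0$ be such that $\alpha:=G_N(u,v)\le\pi$. There is a run in $\mathcal P$ with $N$ steps in $\mathbb R^2$, whose model has a unique minimizer $z$, that realizes $(u,v,\alpha)$.*

*Proof.* In $\mathcal P$, $e_{j+1}=e_j-\xi_j>0$. Lemma 1 therefore applies with $\rho_j=e_{j+1}/e_j$, and Lemma 2(a) gives the first claim.

For the converse, set
$$
z:=-1,\qquad w_j:=e^{j(-u+\mathrm i\alpha)/N},\qquad s_j:=z+w_j,\qquad \bar\rho:=e^{-(u+v)/N}.
$$
Each step turns by $\alpha/N=G_1(u/N,v/N)\in(0,\pi/2)$. Hence (8), and so (7), holds with equality for $\rho_j=\bar\rho$.

For $j=1,\dots,N$, define $p_j\in\mathbb R^2$ by $p_j^Tw_{j-1}=\bar\rho^{\,j-1}$ and $p_j^Tw_j=\bar\rho^{\,j}$. Both $p_j$ and $d_{j-1}$ are orthogonal to $w_j-\bar\rho w_{j-1}\ne0$, and $p_j^Td_{j-1}>0$. Thus $d_{j-1}=t_{j-1}p_j$ for some $t_{j-1}>0$.

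We claim that $p_j^Tw_l\le\bar\rho^{\,l}$ for $l=0,\dots,N$. The points $w_l/\bar\rho^{\,l}$ lie on the spiral $y(\tau)=e^{\tau(v+\mathrm i\alpha)}$ at $\tau=l/N$. The function $p_j^Ty(\tau)$ has the form $ce^{v\tau}\cos(\alpha\tau-\tau_0)$. Because $\alpha\le\pi$, the subset of $[0,1]$ on which it is positive is an interval, and its logarithm is concave there. It equals $1$ at $(j-1)/N$ and at $j/N$, so it is at most $1$ outside the interval between those points. This proves the claim.

Define
$$
m(s):=\max\Big\{\max_{1\le j\le N}p_j^T(s-z),\ e^{-v}\|s-z\|\Big\}.
$$
Since $e^{-v}\|w_l\|\le\bar\rho^{\,l}$, we have $m(s_l)=\bar\rho^{\,l}$ for all $l$, and $p_j\in\partial m(s_j)$. Therefore $s_j=\operatorname{prox}_{t_{j-1}m}(s_{j-1})$. The unique minimizer is $z$, with $m(z)=0$. ∎

The subgradient flow of $m$ is a limit of proximal-point runs [4]. Because $m$ is lsc, the inequality $\alpha^2\le uv$ also holds along the flow.

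To obtain the profile, define
$$
\Phi(\kappa):=1-e^{-\Gamma(\kappa)},\qquad
\Gamma(\kappa):=\inf\Big\{u+\frac{\alpha^2}u\ \Big|\ u>0,\ 0\le\alpha\le\frac\pi2,\ |1-e^{-u+\mathrm i\alpha}|\ge\kappa\Big\}.\tag{10}
$$
Let $\kappa_0=0.7968\ldots$ be the positive root of $1-\kappa=e^{-2\kappa}$.

**Theorem 2.** *We have $\Psi(\mathcal P,\kappa)=\Phi(\kappa)$. This value equals $\kappa$ for $\kappa\le\kappa_0$ and is smaller than $\kappa$ for $\kappa>\kappa_0$. Moreover,*
$$
\Phi(1)=1-\exp(-2\alpha_*/\sin\alpha_*)=0.9438\ldots,
$$
*where $\alpha_*\approx1.424$ is the unique root of $-\log(2\cos\alpha)=\alpha\tan(\alpha/2)$ in $(\pi/3,\pi/2)$.*

*Proof.* If $m(s_N)\le m(z)$, then (3) is at least $1$. Otherwise, in the notation of Theorem 1, (3) equals $1-e^{-u-v}$, and $\|s_N\|/\|z\|=|1-e^{-u+\mathrm i\alpha}|$. By (2) and (9), $u>0$, and $(u,\min(\alpha,\pi/2))$ is feasible in (10). Thus $u+v\ge u+\alpha^2/u\ge\Gamma(\kappa)$.

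Conversely, let $(u,\alpha)$ be feasible in (10), and let $\alpha^2<uv<\pi^2$. For large $N$, $\alpha\le G_N(u,v)<\pi$. The run of Theorem 1 then satisfies (2), and its ratio is $1-e^{-u-v}$. Letting $v\downarrow\alpha^2/u$ proves $\Psi(\mathcal P,\kappa)=\Phi(\kappa)$.

For $\kappa<1$, let $u_\kappa:=-\log(1-\kappa)$. The feasible point $(u_\kappa,0)$ gives $\Phi(\kappa)\le\kappa$. Suppose that $\kappa\le\kappa_0$ and that a run in $\mathcal P$ satisfying (2) has ratio $1-\rho<\kappa$. Then $-\log\rho\le2(1-\rho)$, so that in Lemma 2,
$$
C=\sum_j\tanh\big(-\tfrac12\log\rho_j\big)\le-\tfrac12\log\rho\le1-\rho.
$$
Lemma 2(c) contradicts (2). Hence $\Phi(\kappa)=\kappa$.

If $\kappa_0<\kappa<1$, then $u_\kappa>2\kappa$. At $u=u_\kappa-\epsilon$, the last constraint in (10) is active for $\alpha^2=2\kappa\epsilon+o(\epsilon)$. The objective is then
$$
u_\kappa-\epsilon(1-2\kappa/u_\kappa)+o(\epsilon)<u_\kappa
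$$
for small $\epsilon>0$, so $\Phi(\kappa)<\kappa$.

For $\kappa=1$, we minimize $u+\alpha^2/u$ on the curve $2\cos\alpha=e^{-u}$, along which $d\alpha/du=\cot\alpha$. The objective tends to $+\infty$ at both ends. At a stationary point, $1+2(\alpha/u)\cot\alpha=(\alpha/u)^2$. Thus $u=\alpha\tan(\alpha/2)$, and the objective equals $2\alpha/\sin\alpha$. The root is unique because $-\log(2\cos\alpha)-\alpha\tan(\alpha/2)$ has derivative $(\tan\alpha-\alpha)/(1+\cos\alpha)>0$. ∎

### 3.3 Method R2

The same geometry applies to R2, with no Lipschitz assumption and for any rule that updates the step size.

**Theorem 3.** *For $0<\eta\le1$,*
$$
\eta\,\Phi(\kappa)\le\Psi(\mathcal R_\eta,\kappa)\le\eta\kappa.
$$
*The second inequality is an equality if $\kappa\le\kappa_0$ or $\eta\le2/3$.*

*Proof.* We may assume $e_N>0$. If $\xi_j\ge e_j$ for some $j$, then $e_N\le(1-\eta)e_0$, and (3) is at least $\eta$. Otherwise, Lemma 1 applies at every step, and
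$$
e_N/e_0\le\prod_j\big(1-\eta(1-\rho_j)\big).\tag{11}
$$
Lemma 2(a) and the first paragraph of the proof of Theorem 2 give $\prod_j\rho_j\le1-\Phi(\kappa)$. The right-hand side of (11) is convex in $\eta\in[0,1]$, so it is at most $1-\eta+\eta\prod_j\rho_j$. This proves the lower bound, and hence the equality for $\kappa\le\kappa_0$ once the upper bound is established.

For the upper bound, use (6) with $r=(\epsilon,\sqrt{1-\epsilon^2})$ and $\ell=2(1-\eta)/\epsilon^2$. Then $m(0)-m(s_1)=\eta=\eta\xi_0$. The point $z=(0,1/\kappa)$ gives the ratio $\eta\kappa/\sqrt{1-\epsilon^2}$, and we let $\epsilon\to0$.

Finally, let $\eta\le2/3$. By (5), it suffices to treat $\kappa=1$. Set $c_j:=(1-\rho_j)/(1+\rho_j)$. Lemma 2(b) and (2) give $\sum_jc_j\ge1$. The $j$-th factor in (11) is $e^{-\chi(c_j)}$, where
$$
\chi(c):=\log(1+c)-\log\big(1-(2\eta-1)c\big).
$$
On $[0,1]$ we have $|2\eta-1|(1+c)\le1-(2\eta-1)c$, so $\chi''\le0$. Since $\chi(0)=0$, we obtain $\sum_j\chi(c_j)\ge\chi(1)\sum_jc_j\ge-\log(1-\eta)$. Hence $e_N\le(1-\eta)e_0$. ∎

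The inclusions $\mathcal P\subseteq\mathcal G_\theta\subseteq\mathcal R_{1-\theta/2}$ identify the limit of small step sizes.

**Corollary 1.** *For $0<\theta<2$, we have $(1-\theta/2)\Phi(\kappa)\le\Psi(\mathcal G_\theta,\kappa)\le\Phi(\kappa)$.*

## 4 Step Sizes Tied to the Lipschitz Constant

### 4.1 A Weighted Decrease Inequality

For convex $\varphi$ with $L$-Lipschitz gradient, and all $x,y$ [7, Theorem 2.1.5],
$$
\varphi(y)\ge\varphi(x)+\nabla\varphi(x)^T(y-x)+\tfrac1{2L}\|\nabla\varphi(y)-\nabla\varphi(x)\|^2.\tag{12}
$$
Fix a run in $\mathcal G_1$, a point $z$ that satisfies (2) and $m(z)<m(0)$, and a parameter $\lambda\in(0,1)$ with $\lambda\le\kappa$. Define the scalars
$$
T:=\sum_jt_j,\qquad\omega_j:=\frac T\lambda-\sum_{l<j}t_l,\qquad\beta:=\frac12\Big(1-\frac{\lambda^2}{\kappa^2}\Big),\qquad b:=\frac\beta{\omega_N},
$$
$$
A_j:=\frac1{\omega_j}-b,\qquad\tau_j:=1-\frac{A_j}{A_{j+1}},
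$$
and the vectors
$$
y_j:=w_j/\omega_j,\qquad\Delta_j:=y_j-y_{j+1},\qquad\Delta:=y_0-y_N,\qquad g_j:=\nabla\varphi(s_j)-\nabla\varphi(z).
$$
Both results of this section follow from the next lemma.

**Lemma 3.** *Suppose $A_0>0$, and let $Q:=\sum_{j<N}Q_j$, where*
$$
Q_j:=\Big(\frac{2-Lt_j}{\tau_j}-1\Big)\|\Delta_j\|^2+\frac{Lt_j}{\tau_j}\Big\|\Delta_j-\frac{g_j-g_{j+1}}{L\omega_j}\Big\|^2+\frac{t_j}{L\omega_j}\big(b\|g_j\|^2+A_{j+1}\|g_{j+1}\|^2\big).
$$
*If $Q\ge\lambda\kappa^{-2}\|\Delta\|^2$, then (3) is at least $1-A_0/A_N=\lambda/(1-\beta)$.*

*Proof.* Moving a linear function from $\varphi$ to $\psi$ changes neither $m$ nor the iterates, so we assume $\nabla\varphi(z)=0$. Fix $j$, drop it from the notation, and mark index $j+1$ with a prime. Let
$$
q:=d/t,\qquad\delta:=g-g',\qquad D:=\delta^Td-\|\delta\|^2/(2L).
$$
By (12), $\varphi(s')\le\varphi(s)-g^Td+D$. We combine this with (12) at $y=z$ and with $q-g\in\partial\psi(s')$, and obtain
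$$
\begin{aligned}
e'-e&\le-q^Td+D,\\
e'&\le q^Tw'+D-\|g\|^2/(2L),\\
e'&\le(q-\delta)^Tw'-\|g'\|^2/(2L).
\end{aligned}
$$
Multiply these inequalities by $A$, $bt/\omega$ and $A't/\omega$, respectively, and add them. The last two weights sum to $t/(\omega\omega')=A'-A$, so the left-hand side becomes $A'e'-Ae$. The total weight on $D$ is $A'\omega'/\omega$. We also record that
$$
d=ty'+\omega\Delta_j,\qquad A'\omega\omega'=t/\tau,\qquad A\omega\omega'/t=1/\tau-1.
$$

The terms containing $\delta$ sum to
$$
\frac{A'\omega'}\omega\Big(\omega\,\delta^T\Delta_j-\frac{\|\delta\|^2}{2L}\Big)=\frac{Lt}{2\tau}\Big(\|\Delta_j\|^2-\Big\|\Delta_j-\frac\delta{L\omega}\Big\|^2\Big).
$$
The terms containing $q$ are $-At\|q\|^2+(A'-A)q^Tw'$. We expand them with
$$
t\|q\|^2=\omega\|y\|^2-\omega'\|y'\|^2+\frac{\omega\omega'}t\|\Delta_j\|^2,\qquad
(A'-A)q^Tw'=(A'-A)\omega'\|y'\|^2+\Delta_j^Ty',
$$
and find that they sum to
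$$
A'\omega'\|y'\|^2-A\omega\|y\|^2+\tfrac12(\|y\|^2-\|y'\|^2)-\Big(\frac1\tau-\frac12\Big)\|\Delta_j\|^2.
$$
Hence $V_j:=2A_je_j-(1-2b\omega_j)\|y_j\|^2$ satisfies $V_j-V_{j+1}\ge Q_j$. Summation over $j$ gives
$$
2(A_0e_0-A_Ne_N)\ge Q-2bT\|y_0\|^2+(1-2\beta)\big(2y_0^T\Delta-\|\Delta\|^2\big).
$$
Now $1-2\beta=\lambda^2/\kappa^2$, $1/\lambda-1=\omega_N/T$, $s_N=-(Ty_0+\omega_N\Delta)$ and $\|z\|=T\|y_0\|/\lambda$. By the hypothesis on $Q$, the right-hand side is therefore at least
$$
\frac{1-2\beta}{T\omega_N}\big(\|s_N\|^2-\kappa^2\|z\|^2\big)\ge0 .
$$
Thus $e_N/e_0\le A_0/A_N$. ∎

### 4.2 The Largest Step Size without Loss

Model (6) with $\ell=0$ shows that no step size guarantees more than $\kappa$. The next result determines when that value is guaranteed.

**Theorem 4.** *Let $\kappa\le(\sqrt5-1)/2$. Then $\Psi(\mathcal G_\theta,\kappa)=\kappa$ if and only if $\theta\le1-\kappa$.*

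*Proof.* Let $\theta\le1-\kappa$, and take $\lambda=\kappa$, so that $\beta=b=0$. The numbers $\sigma_j:=1-\tau_j\in(0,1)$ have product $1-\kappa\ge\kappa^2$. Let $c(\sigma):=(1-\sigma)/(\kappa+\sigma)$. The first term of $Q_j$ is at least $\|\Delta_j\|^2/c(\sigma_j)$, and the others are nonnegative. The identity
$$
c(\sigma\sigma')-c(\sigma)-c(\sigma')=\frac{(1-\sigma)(1-\sigma')(\sigma\sigma'-\kappa^2)}{(\kappa+\sigma)(\kappa+\sigma')(\kappa+\sigma\sigma')}
$$
and induction give $\sum_jc(\sigma_j)\le c(1-\kappa)=\kappa$. By Cauchy–Schwarz, $Q\ge\|\Delta\|^2/\kappa$, and Lemma 3 gives the bound $\kappa$.

Now let $\theta>1-\kappa$. Use (6) with $\ell=\theta$ and $r=(\epsilon,\sqrt{1-\epsilon^2})$. Let $z$ have norm $1/\kappa$, first component $\epsilon/(\theta+\kappa)$, and positive second component. Then
$$
m(0)-m(s_1)=1-\frac{\theta\epsilon^2}2,\qquad\kappa\big(m(0)-m(z)\big)=1-\frac{\theta\epsilon^2}{2(\theta+\kappa)}+O(\epsilon^4).
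$$
Since $\theta+\kappa>1$, the ratio is smaller than $\kappa$ for small $\epsilon>0$. ∎

### 4.3 The Standard Step Size

For a constant step size up to $1/L$, a single step is the worst case at every $\kappa$.

**Theorem 5.** *Let $\lambda\in(0,1)$ solve $\lambda^2(1+\lambda)=\kappa^2(1-\lambda)$. Then*
$$
\Psi(\mathcal C,\kappa)=\lambda(1+\lambda)=\kappa\sqrt{1-\lambda^2}.
$$

*Proof.* The root is unique, increases with $\kappa$, and satisfies $\lambda<\kappa$ and $\lambda<0.544$. Let $P:=\lambda(1+\lambda)<1$ and $K:=1+1/\lambda$.

For the upper bound, use (6) with $\ell=1$, $r_1^2=2P$ and $r_2^2=1-2\lambda^2$. The point $z=(r_1/(1+\lambda),\,r_2/\lambda)$ satisfies $\kappa\|z\|=\|r\|$. Moreover, $m(0)-m(s_1)=1+\lambda-\lambda^2$ and $m(0)-m(z)=(1+\lambda-\lambda^2)/P$.

For the lower bound, scale $m$ so that $t_j=1$, and take $L=1$. In Lemma 3,
$$
\omega_j=\frac N\lambda-j,\qquad\beta=\frac\lambda{1+\lambda},\qquad b=\frac{\lambda^2}{N(1-\lambda^2)},\qquad b\omega_0=\frac\lambda{1-\lambda^2}<1.
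$$
Thus $A_0>0$ and $\prod_j(1-\tau_j)=1-P$. It remains to verify the hypothesis on $Q$.

By Cauchy–Schwarz, the first terms of the $Q_j$ sum to at least $\|\Delta\|^2/C_1$, where
$$
C_1:=\sum_j\frac{\tau_j}{1-\tau_j}=\sum_j\frac1{(1-b\omega_j)\,\omega_{j+1}}.
$$
For the remaining terms, write
$$
\Delta=\sum_{j=0}^{N-1}\Big(\Delta_j-\frac{g_j-g_{j+1}}{\omega_j}\Big)+\frac{g_0}{\omega_0}+\sum_{j=1}^{N-1}\Big(\frac1{\omega_j}-\frac1{\omega_{j-1}}\Big)g_j-\frac{g_N}{\omega_{N-1}}.
$$
In $Q$, the weights of $\|g_0\|^2$ and $\|g_N\|^2$ are $b/\omega_0$ and $A_N/\omega_{N-1}$. For $0<j<N$, the weight of $\|g_j\|^2$ is at least $(b+A_j)/\omega_{j-1}=1/\omega_j-1/\omega_{j-1}$. By Cauchy–Schwarz again, the remaining terms sum to at least $\|\Delta\|^2/C_2$, where
$$
C_2:=\sum_j\tau_j+\frac1{b\omega_0}+\frac1{\omega_{N-1}}-\frac1{\omega_0}+\frac1{A_N\omega_{N-1}}
=\sum_j\tau_j+K-\frac\lambda{\omega_{N-1}}-\frac1{\omega_0}.
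$$
Because $\lambda/\kappa^2=(1-P)/P+1/K$, it suffices to prove
$$
\frac1{C_1}-\frac{1-P}P\ \ge\ \frac1K-\frac1{C_2}.\tag{13}
$$
For $N=1$, we have $\tau_0=P$, $C_1=P/(1-P)$ and $C_2=K$, so both sides vanish.

Let $N\ge2$. Partial fractions give
$$
C_1=\frac1{1-b}\cdot\frac1N\sum_{l=0}^{N-1}\chi(l/N),\qquad
\chi(x):=\frac1{(1-\lambda)/\lambda+x}+\frac1{(1-P)/\lambda^2+x}.
$$
The function $\chi$ is convex and decreasing. Hence, on $[0,1]$,
$$
\chi(x)\le\chi(\tfrac12)+(1-2x)_+\big(\chi(0)-\chi(\tfrac12)\big).
$$
The average of the numbers $(1-2l/N)_+$ is $\frac12$ for $N=2$, is $\frac49$ for $N=3$, and is at most $\frac14+\frac1N\le\frac12$ for $N\ge4$. Since $b<1$ also decreases with $N$, $C_1$ is at most its value at $N=2$. That value is $c_0+c_1$, where
$$
c_0=\frac{P(1-\lambda)}{(1-P)(2-\lambda)},\qquad c_1=\frac P{2-2\lambda-\lambda^2},\qquad c_0+c_1+c_0c_1=\frac P{1-P}.
$$
The left-hand side of (13) is therefore at least
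$$
\frac{1-P}P\cdot\frac{c_0c_1}{c_0+c_1}=\Big(4+\frac\lambda{1-\lambda}+\frac{\lambda^2}{1-P}\Big)^{-1}.
$$
On the other hand, $\sum_j\tau_j\le U:=-\log(1-P)$, so $C_2\le K+U$. The right-hand side of (13) is thus at most $(K+K^2/U)^{-1}$.

The first of these two bounds decreases with $\lambda$, and the second increases. At $\lambda=0.544$, the first exceeds $1/7.1$ and the second is below $1/7.2$. This proves (13). ∎

## 5 Consequences for iR2N

Method iR2N minimizes $F=f+h$. At iteration $k$, it computes an approximation $\widehat s_k$ to a minimizer $s_{k,\rm cp}$ of
$$
m_k(s):=\widehat f(x_k)+\widehat\nabla f(x_k)^Ts+\tfrac12\nu_k^{-1}\|s\|^2+\psi(s;x_k),
$$
where $\widehat f$ and $\widehat\nabla f$ are inexact evaluations and $\psi(\cdot;x_k)$ models $h(x_k+\cdot)$. Under the assumptions of [1], $F\ge F_{\rm low}$ and $\nu_k\ge\nu_{\min}>0$. Unsuccessful iterations leave $x_k$ unchanged. By the proof of [1, Lemma 6], there is a constant $\gamma>0$, denoted $\eta_1(1-\theta_1)$ there, such that successful iterations satisfy
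$$
F(x_k)-F(x_{k+1})\ge\gamma\big(m_k(0)-m_k(\widehat s_k)\big).\tag{14}
$$

**Corollary 2.** *Under those assumptions, let each $\psi(\cdot;x_k)$ be convex. Suppose that $\widehat s_k$ is the last iterate of a run on $m_k$ in one of the classes $\mathcal X$ above, and that $\|\widehat s_k\|\ge\kappa\|s_{k,\rm cp}\|$. Let $c:=\Psi(\mathcal X,\kappa)$.*

*(a) The number of successful iterations with $\nu_k^{-1}\|s_{k,\rm cp}\|\ge\epsilon$ is at most*
$$
\frac{2\,(F(x_0)-F_{\rm low})}{\gamma\,c\,\nu_{\min}\,\epsilon^2}.
$$

*(b) Suppose also that $f$ and $h$ are convex, $\widehat\nabla f=\nabla f$ and $\psi(s;x)=h(x+s)$. Suppose that $F$ attains its minimum $F_*$ and that $F(x)-F_*\ge\frac\mu2\operatorname{dist}(x,\operatorname{argmin}F)^2$ for some $\mu>0$ and all $x$. Then each successful iteration multiplies $F(x_k)-F_*$ by at most $1-\frac12\gamma c\min(1,\mu\nu_{\min}/2)$.*

*Proof.* By (14), a successful iteration decreases $F$ by at least $\gamma c\,(m_k(0)-\min m_k)$. Strong convexity gives $m_k(0)-\min m_k\ge\frac12\nu_k^{-1}\|s_{k,\rm cp}\|^2$, and (a) follows by summation.

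In (b), $m_k(s)-m_k(0)\le F(x_k+s)-F(x_k)+\frac12\nu_k^{-1}\|s\|^2$. Let $\bar x$ be the minimizer of $F$ nearest to $x_k$. Take $s=t(\bar x-x_k)$ with $t=\min(1,\mu\nu_k/2)$. Then
$$
m_k(0)-\min m_k\ge\Big(t-\frac{t^2}{\mu\nu_k}\Big)(F(x_k)-F_*)\ge\frac t2\,(F(x_k)-F_*).\qquad∎
$$

The analysis of [1] gives the bound in (a) with $\kappa^2$ in place of $c$. For a constant step size at most $1/L$, Theorem 5 gives $c\ge0.839\kappa$ and $c/\kappa\to1$ as $\kappa\to0$. The difference matters because the experiments in [1] favor values of $\kappa$ as small as $10^{-7}$.

## 6 Discussion

For proximal methods on convex models, the test on the norm in iR2N is also a test on the decrease, and it involves no value of $m$ and no duality gap. The guarantee falls short of $\kappa$ for two different reasons. A step size that is too large loses decrease in a single step on a quadratic. Many small steps lose decrease by spiraling around the solution, and only when $\kappa>\kappa_0$.

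Some cases remain open. For $\eta>2/3$ and $\kappa>\kappa_0$, Theorem 3 and (5) determine the profile of R2 only up to the factor $\Phi(1)$. Outside the range of Theorem 4, we have only bounds on the profile of $\mathcal G_\theta$. Our results assume a convex model, and they do not cover the dual and reweighting schemes that evaluate proximal operators in the experiments of [1].

## References

1. N. Allaire, S. Le Digabel and D. Orban. An inexact modified quasi-Newton method for nonsmooth regularized optimization. arXiv:2512.14507, 2025.
2. A. Y. Aravkin, R. Baraldi and D. Orban. A proximal quasi-Newton trust-region method for nonsmooth regularized optimization. *SIAM J. Optim.* 32:900–929, 2022.
3. A same-radius guarantee for projected gradient descent in convex optimization. Preprint, arXiv:2612.29890, 2026.
4. H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
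5. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145:451–482, 2014.
6. P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38:211–227, 1991.
7. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
8. N. Ogura and I. Yamada. Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping. *Numer. Funct. Anal. Optim.* 23:113–137, 2002.
9. S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999.
10. E. K. Ryu, R. Hannah and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.* 194:569–619, 2022.
11. A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27:1283–1313, 2017.
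12. J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *ICML*, 2025. arXiv:2502.13283.
13. Y. Yuan. On the truncated conjugate gradient method. *Math. Program.* 87:561–573, 2000.
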